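# Consensusability of linear interconnected multi-agent systems on undirected graphs: an exact criterion for periodic gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study identical discrete-time linear agents that are physically coupled along one undirected graph and communicate along another, connected one. The known consensusability conditions for a constant common gain are not tight, and for higher-order agents they require the two Laplacians to commute. We keep the same memoryless protocol and let the common gain be periodic. We prove that consensus is then achievable if and only if every physical disagreement mode is stabilizable, and that it is achievable in finite time if every such mode is controllable. No assumption is made on commutativity, on the coupling matrix, on the coupling strength or on the eigenratio. The proof rests on a new characterization of the irreducible reciprocal matrix pencils that have a zero product. The gains are computed from exact system data, and our general bound on the period, given for single-input agents, is exponential. For first-order agents with separated spectra we also construct shorter schedules. An example shows that the criterion fails for directed communication.

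## 1. Introduction

### 1.1 Motivation and state of the art

A multi-agent system (MAS) is consensusable if some protocol from a prescribed class brings its agents into agreement. For decoupled identical linear agents on a connected undirected graph, this property is well understood. In continuous time, stabilizability of the agents is enough (Ma and Zhang, 2010). In discrete time, You and Xie (2011) treat controllable single-input agents without stable modes. They show that a constant gain exists exactly when the instability of the agents is below a threshold set by the Laplacian eigenratio.

In power networks and similar applications, agents also interact physically. Turan, Xu and Ferrari-Trecate (2020a) study the resulting linear *interconnected* MASs (LIMASs), which have a physical and a communication Laplacian. They give separate necessary and sufficient conditions for a constant gain, and these favor weak coupling and nearly complete graphs. For higher-order agents they assume that the Laplacians commute. Their sufficient condition also takes the coupling matrix proportional to the state matrix, and they leave the removal of both assumptions open. Turan et al. (2020b) add a linear programming test, again for commuting Laplacians. The same assumption underlies recent mode reductions for multiplex networks (Ritchie, 2026).

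These results leave a basic question unanswered. Is physical coupling an obstacle for any common gain acting on relative states, or only for a constant one?

Time variation is known to remove other obstructions, in simultaneous stabilization (Khargonekar et al., 1985), in decentralized control (Anderson and Moore, 1981) and in output feedback (Aeyels and Willems, 1992). The closest result to ours is that of Artstein and Weiss (2005). They characterize the minimal single-input single-output (SISO) systems that a time-varying output gain can drive to zero. These works use dynamic compensators, independent gains in different channels, or a single channel. In a LIMAS, the same gain is repeated in every channel.

For decoupled agents, time-varying common gains give finite-time consensus by cancelling one Laplacian mode after another. See Yi et al. (2018) for first-order agents and Dai et al. (2022) for higher-order ones. This argument carries over to commuting Laplacians. It breaks down otherwise, because a cancelled mode is excited again at the next step.

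### 1.2 Objectives and contributions

We answer the question above for undirected graphs with a connected communication layer. Let $A$, $A_p$ and $B$ be the state, coupling and input matrices. Let $\mu$ range over the eigenvalues of the physical Laplacian on the disagreement space. Theorem 2 states that

> a periodic common gain achieves consensus if and only if every pair $(A-\mu A_p,B)$ is stabilizable.

This condition is necessary even for a centralized controller, and the periodic gain attains the best asymptotic rate that such a controller can attain. Hence neither the size of the coupling nor the choice of the connected communication graph limits consensusability. The result holds for any number of inputs.

The main tool is Theorem 1. It determines when a product of matrices $F+k_tG$ with real $k_t$ can vanish, for irreducible pencils that are reciprocal in the sense of network theory. It extends the criterion of Artstein and Weiss from one channel to many channels sharing one scalar gain.

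The price is the length of the period. Our bound for single-input agents is exponential in the network dimension, and we give no bound for several inputs. For first-order agents, Proposition 2 gives an explicit schedule. Under spectral separation hypotheses, Proposition 3 gives one with only $N-1$ communication instants per period, where $N$ is the number of agents. We do not settle the constant-gain problem.

Section 2 formulates the problem and Section 3 contains the results. Section 4 presents two examples, and Section 5 concludes.

### 1.3 Notation

The symbols $\otimes$, $\rho(\cdot)$ and $\|\cdot\|$ denote the Kronecker product, the spectral radius and the Euclidean norm. We write $X>0$ ($X\ge 0$) for a symmetric positive definite (semidefinite) matrix. The transpose $X^\top$ involves no conjugation. "Almost every" refers to Lebesgue measure.

A *product* of a family of square matrices is a finite product of its members, the empty product being $I$. Its *length* is the number of factors. The family is *nullifiable* if one of its products is zero.

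### 1.4 Preliminaries on graphs and matrix groups

The Laplacian of an undirected graph with positive weights is positive semidefinite and annihilates the all-ones vector $\mathbf 1$. It is positive definite on $\mathbf 1^\perp$ if and only if the graph is connected.

We use the following standard facts.

- **(F1)** The Zariski closure of a product of irreducible subsets of $GL_D(\mathbb C)$ is irreducible. A strict inclusion of irreducible closed sets raises the dimension. An irreducible algebraic subgroup is a connected Lie group and has the same invariant subspaces as its Lie algebra (Humphreys, 1975).
- **(F2)** If $\mathbb C^D$ is a sum of irreducible invariant subspaces of a Lie algebra of matrices, then this algebra is the direct sum of its center and a semisimple ideal (Jacobson, 1962, Ch. III, Thm. 10).
- **(F3)** Let $f_1,\dots,f_d$ be continuous on a box in $\mathbb R^d$. If each $f_j$ is positive on one of the two faces normal to the $j$-th axis and negative on the other, then the $f_j$ have a common zero (the Poincaré–Miranda theorem; see Kulpa, 1997).

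## 2. Problem Formulation

Consider $N\ge2$ subsystems with states $x_i\in\mathbb R^n$ and inputs $u_i\in\mathbb R^m$:

$$x_i^+=Ax_i+A_p\sum_j a_{ij}(x_j-x_i)+Bu_i,\qquad B\neq0. \tag{1}$$

They are controlled by

$$u_i(t)=K(t)\sum_j b_{ij}\,\big(x_i(t)-x_j(t)\big),\qquad K(t)\in\mathbb R^{m\times n}. \tag{2}$$

The weights $a_{ij}=a_{ji}\ge0$ and $b_{ij}=b_{ji}\ge0$ define the physical graph $\mathcal G_p$ and the communication graph $\mathcal G_c$, with Laplacians $\mathcal L_p$ and $\mathcal L_c$. For $m=1$ and constant $K$, this is the model of Turan et al. (2020a).

**Assumption 1.** The graph $\mathcal G_c$ is connected.

Consensus means that $x_i(t)-x_j(t)\to0$ for all $i,j$ and all initial states. It is reached *in finite time* if these differences vanish from some fixed time on.

**Problem 1 (Periodic consensusability).** Characterize the LIMASs (1) for which (2) achieves consensus with some periodic gain $K(t)$.

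**Remark 1.** The gain is the same for all agents and does not depend on the state. The protocol has no internal state other than a common clock. The average of the agents obeys $\bar x^+=A\bar x$ for every gain.

Put $d=N-1$. Let the columns of $\Phi\in\mathbb R^{N\times d}$ be an orthonormal basis of $\mathbf 1^\perp$ consisting of eigenvectors of $\mathcal L_p$, with eigenvalues $\mu_1,\dots,\mu_d$. The disagreement $\xi=(\Phi^\top\otimes I_n)x$ satisfies

$$\xi^+=\big(F+L\otimes BK(t)\big)\xi, \tag{3}$$

where

$$F=\operatorname{diag}(A_1,\dots,A_d),\qquad A_i=A-\mu_iA_p,\qquad L=\Phi^\top\mathcal L_c\Phi>0.$$

Consensus is equivalent to $\xi(t)\to0$. We call $(A_i,B)$ the *physical modes*. The matrix $L$ can be made diagonal only if the Laplacians commute.

For a gain of period $\tau$, let $P$ be the transition matrix of (3) over one period. The *rate* of the gain is $\rho(P)^{1/\tau}$, and consensus holds if and only if it is less than one. We solve Problem 1 through the following problem.

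**Problem 2 (Nullification).** Find a product of matrices $F+L\otimes BK$ that vanishes on the controllable subspace of $(F,L\otimes B)$.

## 3. Consensusability

We first treat pencils with one scalar gain. We then solve Problems 1 and 2 for subsystems of any order, and finally give explicit schedules for first-order subsystems.

### 3.1 Reciprocal pencils

In this subsection, $F$ and $G$ are arbitrary real $D\times D$ matrices and $M(k)=F+kG$, $k\in\mathbb R$.

- The pencil is *reciprocal* if there is a real symmetric nonsingular $T$ such that $TF$ is symmetric and $TG\ge0$. The matrix $T$ may be indefinite.
- It is *irreducible* if $\{0\}$ and $\mathbb R^D$ are the only real subspaces invariant under both $F$ and $G$.

**Theorem 1.** *An irreducible reciprocal pencil is nullifiable if and only if $\det M(k)$ is not a nonzero constant. In that case it has a zero product of length at most $4D^22^D$.*

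For a product $Q$, let $Q^{\rm rev}$ have the same factors in reverse order. Reciprocity gives

$$Q^{\rm rev}=T^{-1}Q^\top T. \tag{4}$$

Lowering the rank of a product by placing a factor between two copies of it is a familiar device. We use the palindrome $Q^{\rm rev}M(k)Q$. By (4), its rank is governed by a symmetric pencil, whose determinant turns out to have only real roots. The difficulty is that this determinant may be a nonzero constant. The next two lemmas show how to avoid this.

For both lemmas, assume that the pencil is irreducible and reciprocal, that $F$ is invertible, and that $\det M(k)$ is not constant. Define

$$S=TF,\qquad R=TG,\qquad Z=F^{-1}G=S^{-1}R,\qquad Z_j=F^jZF^{-j}\quad(j\in\mathbb Z).$$

Since $M(k)=(I+kZ_1)F$, we have

$$M(k_1)\cdots M(k_t)=(I+k_1Z_1)\cdots(I+k_tZ_t)\,F^t. \tag{5}$$

For a complex matrix $J$, let $J^*=S^{-1}J^\top S$. Then $F^*=F$, $Z^*=Z$ and $Z_j^*=Z_{-j}$.

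The matrix $Z$ is not nilpotent, because $\det(I+kZ)$ is not constant. Let $E\ne0$ be its spectral projector for the nonzero eigenvalues. By Hermite interpolation, $E=Z^2p(Z)$ for some polynomial $p$, so $E^*=E$. Finally, let $\Gamma_j$ be the set of invertible matrices $I+kZ_j$ with $k\in\mathbb C$.

**Lemma 1.**

*(a) The Zariski closure $H$ of $\Gamma_1\cdots\Gamma_t$ in $GL_D(\mathbb C)$ is the same for all $t\ge D^2$. It is a connected algebraic group, and its Lie algebra $\mathfrak h$ contains $E$ and every $Z_j$.*

*(b) The center of $\mathfrak h$ contains a diagonalizable matrix $E_0\neq0$ with nonnegative eigenvalues and the following property. Every Lie subalgebra of $\mathfrak h$ that contains $E$ and all $J\in\mathfrak h$ with $J^*=-J$ also contains $E_0$.*

*Proof.* (a) Let $H_t$ be the closure of $\Gamma_1\cdots\Gamma_t$, with $H_0=\{I\}$. These sets are irreducible and increasing, and $H_{t+1}$ is the closure of $\Gamma_1FH_tF^{-1}$. Thus the sequence is constant once two consecutive terms agree. By (F1), it is constant for $t\ge D^2$.

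Its limit $H$ satisfies $FHF^{-1}\subseteq H$, with equality by dimension, and $\Gamma_1H\subseteq H$. Conjugating by powers of $F$ gives $\Gamma_jH\subseteq H$ for all $j\in\mathbb Z$, hence $HH\subseteq H$. For $h\in H$, dimension gives $hH=H$, so $h^{-1}\in H$. Therefore $H$ is the smallest algebraic group containing all $\Gamma_j$. In particular, it is stable under $*$ and under complex conjugation.

Differentiating along $\Gamma_j$ gives $(I+kZ_j)^{-1}Z_j\in\mathfrak h$ for small $k$. Expanding in $k$ shows that $\mathfrak h$ contains all positive powers of $Z_j$, and hence $E$.

(b) Consider the sum of all irreducible $H$-invariant subspaces of $\mathbb C^D$. It is nonzero and stable under $F$, $Z$ and complex conjugation. It is therefore the complexification of a real subspace invariant under $F$ and $G=FZ$, so it equals $\mathbb C^D$. By (F2), $\mathfrak h=\mathfrak z\oplus\mathfrak s$, where $\mathfrak z$ is the center and $\mathfrak s$ is a semisimple ideal. Write $E=E_0+E_1$ accordingly.

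On an irreducible subspace $\mathcal X$, the matrix $E_0$ is a scalar by Schur's lemma, and $E_1$ has zero trace because $\mathfrak s=[\mathfrak s,\mathfrak s]$. The scalar is thus $\operatorname{rank}(E|_{\mathcal X})/\dim\mathcal X\ge0$. So $E_0$ is diagonalizable with nonnegative eigenvalues, and $\operatorname{tr}E_0=\operatorname{tr}E>0$.

Let $\mathfrak n$ be a subalgebra as in the statement. Since $E$ is a projector, $\mathfrak h=\mathfrak h_{-1}\oplus\mathfrak h_0\oplus\mathfrak h_1$, where $[E,J]=jJ$ on $\mathfrak h_j$. Since $E^*=E$, the map $*$ exchanges $\mathfrak h_1$ and $\mathfrak h_{-1}$. For $J\in\mathfrak h_1$, both

$$J-J^*\qquad\text{and}\qquad [E,\,J-J^*]=J+J^*$$

lie in $\mathfrak n$. Hence $\mathfrak h_{\pm1}\subseteq\mathfrak n$.

The subalgebra $\mathfrak i\subseteq\mathfrak n$ generated by $E$ and $\mathfrak h_{\pm1}$ is normalized by $\mathfrak h_0$, so it is an ideal of $\mathfrak h$. It contains $[\mathfrak s,E]=[\mathfrak s,E_1]$. The class of $E_1$ in the semisimple algebra $\mathfrak s/(\mathfrak i\cap\mathfrak s)$ is therefore central, hence zero. Thus $E_1\in\mathfrak i$ and $E_0=E-E_1\in\mathfrak n$. ◁

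**Lemma 2.** *Let $P\ne0$ be a product. There is $t\in\{D^2,\dots,D^2+D-1\}$ with the following property. For almost every choice of gains in a product $W$ of length $t$, some real $k$ satisfies*

$$\operatorname{rank}\big((WP)^{\rm rev}M(k)\,WP\big)<\operatorname{rank}P. \tag{6}$$

*Proof.* Call $W$ *bad* if no real $k$ satisfies (6). Suppose that, for each of the $D$ lengths $t$, the gains of the bad products do not form a null set. Let $r=\operatorname{rank}P$, and factor $P=XX'$ with $X\in\mathbb R^{D\times r}$ and $X'\in\mathbb R^{r\times D}$.

*Step 1: an identity for bad products.* Let $W$ be bad and put $Y=WX$. By (4), the matrix in (6) equals

$$T^{-1}X'^\top\,\big[Y^\top(S+kR)Y\big]\,X'.$$

Hence $Y^\top(S+kR)Y$ is nonsingular for every real $k$. With $\Sigma=Y^\top SY$, its determinant is

$$\det\Sigma\cdot\det\big(I+kR^{1/2}Y\Sigma^{-1}Y^\top R^{1/2}\big).$$

The real symmetric matrix $R^{1/2}Y\Sigma^{-1}Y^\top R^{1/2}$ thus has no nonzero eigenvalue, so it is zero. The matrix $\Pi_Y=Y\Sigma^{-1}Y^\top S$ is a projector onto $\operatorname{im}Y$, and

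$$Z\Pi_YZ=S^{-1}RY\Sigma^{-1}Y^\top R=0.$$

Since $E=Z^2p(Z)$, we obtain

$$\operatorname{tr}(E\Pi_Y)=0. \tag{7}$$

*Step 2: an invariant polynomial.* For $Y\in\mathbb C^{D\times r}$, let $q(Y)=\det(Y^\top SY)$. Whenever $q(Y)\ne0$, Jacobi's formula gives, for every matrix $J$,

$$\frac{d}{ds}\Big|_{s=0}q(e^{sJ}Y)=2\,q(Y)\operatorname{tr}(J\Pi_Y). \tag{8}$$

Fix one of the lengths $t$, and consider the polynomial

$$f(h)=\frac{d}{ds}\Big|_{s=0}q(e^{sE}hF^tX)$$

in the entries of $h$. By (7) and (8), $f(WF^{-t})=0$ for bad $W$. This expression is a polynomial in the gains of $W$, so it vanishes for all complex gains. By (5) and Lemma 1(a), $f$ vanishes on $H$. As $e^{sE}\in H$, it follows that $e^{sE}$ belongs to the algebraic subgroup

$$\{g\in H:\ q(ghF^tX)=q(hF^tX)\ \text{ for all }h\in H\}.$$

The Lie algebra of this subgroup therefore contains $E$. It also contains every $J\in\mathfrak h$ with $J^*=-J$, since then $(e^{sJ})^\top Se^{sJ}=S$. By Lemma 1(b), it contains $E_0$.

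*Step 3: positivity.* Choose a bad $W$ of length $t$ with invertible factors. Then $W=hF^t$ with $h\in H$. For $Y=WX$ we have $q(Y)\ne0$, so Step 2 and (8) give $\operatorname{tr}(E_0\Pi_Y)=0$.

By (5), $\operatorname{im}Y=\operatorname{im}(WP)$ is the image of a product of matrices $I+kZ_j$. These commute with $E_0$, so $\operatorname{im}Y$ is invariant under $E_0$. Thus $\operatorname{tr}(E_0\Pi_Y)$ is the trace of $E_0$ on $\operatorname{im}Y$. Since $E_0$ is diagonalizable with nonnegative eigenvalues, $E_0Y=0$. Since $h$ is invertible and commutes with $E_0$, we get $E_0F^tX=0$.

*Step 4: the contradiction.* The last identity holds for $D$ consecutive values of $t$. By the Cayley–Hamilton theorem and the invertibility of $F$, it holds for all $t\in\mathbb Z$. Hence

$$\mathcal U=\{x\in\mathbb R^D:\ E_0F^tx=0\ \text{ for all }t\in\mathbb Z\}$$

is nonzero. It is invariant under $F$. It is also invariant under $Z$, because $E_0F^tZx=Z_tE_0F^tx$. Irreducibility gives $\mathcal U=\mathbb R^D$. Then $E_0=0$, contradicting Lemma 1(b). ◁

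*Proof of Theorem 1.* If $\det M(k)$ is a nonzero constant, every product is invertible.

Suppose that $\det M(k)\equiv0$. Then $(TF+\mathrm i\,TG)x=0$ for some complex $x\ne0$. Multiplying by $\bar x^\top$ and taking imaginary parts gives $\bar x^\top TGx=0$. Hence $Gx=0$ and $Fx=0$. The common real kernel of $F$ and $G$ is then a nonzero invariant subspace, so $F=G=0$.

Otherwise $\det M(k)$ is not constant. Shifting $k$ changes neither the hypotheses nor the set of products, so we may assume that $F$ is invertible. Start from $P=I$ and apply Lemma 2 repeatedly, each time replacing $P$ by the product in (6). After at most $D$ stages the product is zero. A stage turns a length $\ell$ into at most $2\ell+2D^2+2D-1$. The final length is therefore at most $(2D^2+2D-1)(2^D-1)\le4D^22^D$. ◁

**Remark 2.** The proof is an algorithm. At each stage one draws $W$ at random for each of the $D$ lengths, and computes a real eigenvalue of the pencil $Y^\top(S+kR)Y$. The resulting schedule contains at most $D^3+D^2$ distinct gains.

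### 3.2 Subsystems of order $n\ge1$

Since $\mathcal L_p$ has been diagonalized, (3) consists of $d$ different systems coupled through a full matrix $L>0$. For SISO systems, such an interconnection is reciprocal.

**Lemma 3.** *Let $(A_i,b_i,c_i)$, $i=1,\dots,d$, be minimal SISO systems of total dimension $D$ such that*

$$\det\begin{bmatrix}A_i&b_i\\c_i&0\end{bmatrix}\ne0,\qquad i=1,\dots,d. \tag{9}$$

*Let $F$, $\mathbf b$ and $\mathbf c$ be block diagonal with blocks $A_i$, $b_i$ and $c_i$. Let $L>0$ and $G=\mathbf bL\mathbf c$. Then $F+kG$ has a zero product of length at most $4D^22^D$.*

*Proof.* The system $(A_i,b_i,c_i)$ and its dual are minimal realizations of the same transfer function. So there is a unique nonsingular $T_i$ with $T_iA_i=A_i^\top T_i$, $T_ib_i=c_i^\top$ and $b_i^\top T_i=c_i$. Its transpose satisfies the same equations, so $T_i$ is symmetric. With $T=\operatorname{diag}(T_i)$, the matrix $TF$ is symmetric and $TG=\mathbf c^\top L\mathbf c\ge0$.

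Let $\mathcal X$ be invariant under $F$ and $G$. Its orthogonal complement $\mathcal X'$ for the form $x^\top Ty$ is also invariant. For $x\in\mathcal X\cap\mathcal X'$ we have $x^\top TGx=0$, hence $\mathbf cx=0$. As $(F,\mathbf c)$ is observable, $\mathcal X\cap\mathcal X'=\{0\}$. By induction, $\mathbb R^D$ is a direct sum of invariant subspaces on which the pencil is irreducible and reciprocal.

Suppose that the determinant is a nonzero constant on one of these summands. There $F$ is invertible and $Z=F^{-1}G$ is nilpotent. Also $Z\ne0$, since otherwise $\mathbf c$ would vanish on the summand. Choose $x$ in the summand with $y=Zx\neq0$ and $Zy=0$. Then $Fy=\mathbf bv$ with $v=L\mathbf cx$. Moreover, $Gy=0$ gives $\mathbf cy=0$. Blockwise, $A_iy_i=b_iv_i$ and $c_iy_i=0$, so (9) gives $y=0$, a contradiction.

Theorem 1 therefore applies to every summand. Concatenating the zero products of the summands proves the claim. ◁

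With several inputs, the modes need not be controllable from a single input direction. We handle this by an induction, which requires a slightly more general statement.

**Proposition 1.** *Let $L>0$. For $i=1,\dots,d$, let $(A_i,B_i)$ be controllable with $n_i\ge1$ states and $m$ inputs, and let $C_i\in\mathbb R^{n\times n_i}$ be injective. Then the family*

$$\mathcal M(K)=\operatorname{diag}(A_i)+\big[L_{ij}B_iKC_j\big]_{i,j=1}^d,\qquad K\in\mathbb R^{m\times n},$$

*is nullifiable. If $m=1$, then for almost every row $\kappa$ there is a zero product with gains $K=k\kappa$ and length at most $4D^22^D$, where $D=\sum_in_i$.*

*Proof.* We use induction on $D$, and write $F=\operatorname{diag}(A_i)$.

Let $\chi_i$ be the minimal polynomial of $A_i$. By controllability, $\psi(A_i)B_i\ne0$ for each of the finitely many proper monic divisors $\psi$ of $\chi_i$. We can thus choose $\beta\in\mathbb R^m$ such that, for all $i$, the cyclic subspace $\mathcal R_i$ generated by $b_i=B_i\beta$ has dimension $\deg\chi_i$.

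The restriction of $A_i$ to $\mathcal R_i$ is cyclic, so it has finitely many complex eigendirections. The solutions $(y,v)\in\mathcal R_i\times\mathbb R$ of $A_iy+b_iv=0$ form a line, spanned by a vector with $y\ne0$. Since $C_i$ is injective, for almost every $\kappa$ the row $c_i=\kappa C_i$ annihilates neither these eigendirections nor this $y$. Fix such a $\kappa$, common to all $i$. Restricted to $\mathcal R_i$, the system $(A_i,b_i,c_i)$ is then minimal and satisfies (9).

The unobservable subspace $\mathcal U_i$ of $(A_i,c_i)$ meets $\mathcal R_i$ trivially and has codimension at most $\deg\chi_i$. Hence $\mathbb R^{n_i}=\mathcal R_i\oplus\mathcal U_i$. Let $\Pi_i$ project onto $\mathcal U_i$ along $\mathcal R_i$, and let $\Pi=\operatorname{diag}(\Pi_i)$.

The matrix $\mathcal M(k\beta\kappa)$ acts as the pencil of Lemma 3 on $\bigoplus_i\mathcal R_i$, and as $F$ on $\bigoplus_i\mathcal U_i$. Lemma 3 therefore gives a product

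$$P=F^t\Pi.$$

If $m=1$, we may take $\beta=1$. Then $\Pi=0$, which proves the last assertion.

In general, appending factors $\mathcal M(0)$ lets us take any larger $t$. Choose $t\ge D$ such that distinct eigenvalues of $F$ have distinct $(t+1)$-th powers. Every sufficiently large prime $t+1$ has this property.

Put $\mathcal U_i'=A_i^t\mathcal U_i$. Then $A_i$ is invertible on $\mathcal U_i'$, and $\operatorname{im}P=\bigoplus_i\mathcal U_i'$. If $P=0$ we are done. Otherwise, the restriction of $P\mathcal M(K)$ to $\operatorname{im}P$ has the same form as $\mathcal M(K)$, with

$$A_i'=A_i^{t+1}|_{\mathcal U_i'},\qquad B_i'=A_i^t\Pi_iB_i,\qquad C_i'=C_i|_{\mathcal U_i'}.$$

Indices with $\mathcal U_i'=\{0\}$ are dropped, which replaces $L$ by a positive definite principal submatrix.

The map $A_i^t\Pi_i$ is onto $\mathcal U_i'$ and commutes with $A_i$, so $(A_i|_{\mathcal U_i'},B_i')$ is controllable. On the spectrum of $A_i|_{\mathcal U_i'}$, the function $z^{t+1}$ is injective and has nonzero derivative. Hence $A_i|_{\mathcal U_i'}$ is a polynomial in $A_i'$, and $(A_i',B_i')$ is controllable too.

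The total dimension has decreased. By induction, some product $Q$ of matrices $P\mathcal M(K)$ vanishes on $\operatorname{im}P$, and then $QP=0$. ◁

We can now solve Problem 1. Let $\rho_u$ be the largest modulus of an uncontrollable eigenvalue of the physical modes $(A-\mu_iA_p,B)$, $i=1,\dots,d$. Set $\rho_u=0$ if all of them are controllable.

**Theorem 2.** *Let both graphs be undirected, let Assumption 1 hold, and let $A$, $A_p$ and $B\neq0$ be arbitrary.*

*(a) There is a periodic gain in (2) whose rate is exactly $\rho_u$. If $\rho_u=0$, it achieves consensus in finite time.*

*(b) If $\rho_u>0$, there are an initial state and $c>0$ such that $\|\xi(t)\|\ge c\rho_u^t$ for all $t$ and all input sequences in (1), whether or not they have the form (2).*

*(c) The LIMAS is consensusable by a periodic gain if and only if every pair $(A-\mu_iA_p,B)$ is stabilizable.*

*(d) If $m=1$, the gain in (a) can be taken as $K(t)=k(t)\kappa$ for almost every fixed row $\kappa$, with period at most $4D^22^D$, where $D=n(N-1)$.*

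*Proof.* Let $\mathcal K_i$ be the controllable subspace of $(A_i,B)$, and let $\mathcal K=\bigoplus_i\mathcal K_i$. Every matrix $F+L\otimes BK$ leaves $\mathcal K$ invariant and acts as $F$ on the quotient.

Its restriction to $\mathcal K$ has the form of Proposition 1, with $C_i$ the inclusion of $\mathcal K_i$ in $\mathbb R^n$. Hence some product $P$, of length $\tau$ say, vanishes on $\mathcal K$. This solves Problem 2. Since $P$ acts as $F^\tau$ on the quotient, $\rho(P)=\rho_u^\tau$. Repeating its gains periodically proves (a), because $P$ is nilpotent when $\rho_u=0$. Part (d) follows from the last assertion of Proposition 1.

For (b), take an index $i$ and a complex row $w\neq0$ with $wA_i=zw$, $wB=0$ and $|z|=\rho_u$. Under arbitrary inputs, the $i$-th block of $\xi$ satisfies $\xi_i^+-A_i\xi_i\in\operatorname{im}B$. Therefore $w\xi_i(t)=z^tw\xi_i(0)$, and it suffices to choose $w\xi_i(0)\ne0$.

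All modes are stabilizable exactly when $\rho_u<1$, so (c) follows from (a) and (b). ◁

**Remark 3.** Controllability of the physical modes is Assumption 2 of Turan et al. (2020a). By Theorem 2, this assumption alone gives finite-time consensus on every connected undirected communication graph, once the gain may be periodic. For single-input agents, (d) shows that each agent only needs to transmit the scalar $\kappa x_i$.

**Remark 4.** A product that contains a zero block is zero. By concatenation, one schedule therefore serves any finite family of LIMASs with controllable modes, connected communication graphs and the same $n$ and $m$. For example, suppose that $(A-\mu A_p,B)$ is controllable for all $\mu\in[0,N]$. Then one schedule gives finite-time consensus for all unweighted physical graphs and all connected unweighted communication graphs on at most $N$ nodes.

**Remark 5.** Exact finite-time convergence needs exact data. If $\rho_u<1$, exponential consensus persists under sufficiently small perturbations, by continuity of $\rho(P)$. We do not bound this margin or the transients, and both may be poor for long schedules.

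### 3.3 First-order subsystems

Let $n=m=1$, $A=a$ and $A_p=B=1$. The matrix in (3) becomes

$$M(k)=\Lambda+kL,\qquad \Lambda=\operatorname{diag}(s_1,\dots,s_d),\qquad s_i=a-\mu_i.$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $L$. Put

$$\gamma_c=\lambda_{\max}/\lambda_{\min},\qquad \bar k=\|\Lambda\|/\lambda_{\min}.$$

If $X$ is real with full column rank, then $X^\top LX>0$. The polynomial $\det(X^\top M(k)X)$ therefore has full degree. Each of its roots has the form $-y^\top\Lambda y/y^\top Ly$ with $y$ real, and so lies in $[-\bar k,\bar k]$. The connecting products $W$ of Lemma 2 are then unnecessary.

**Proposition 2.** *Let Assumption 1 hold and set $P_0=I$. While $P_{j-1}\ne0$, let the columns of $X_j$ be a basis of $\operatorname{im}P_{j-1}$. Choose any root $k_j$ of $\det(X_j^\top M(k)X_j)$, and set*

$$P_j=P_{j-1}M(k_j)P_{j-1}.$$

*The recursion stops after at most $N-1$ stages. The resulting schedule*

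$$k_1,\,k_2,\,k_1,\,k_3,\,k_1,\,k_2,\,k_1,\,k_4,\dots$$

*achieves consensus within $2^{N-1}-1$ steps, with all gains in $[-\bar k,\bar k]$.*

*Proof.* Each $P_j$ is symmetric, so $P_{j-1}=X_jJ_jX_j^\top$ with $J_j$ nonsingular. Hence the rank of $P_j$ equals that of $X_j^\top M(k_j)X_j$, which is less than the rank of $P_{j-1}$. The product $P_j$ has length $2^j-1$. ◁

The doubling can be avoided when the open-loop eigenvalues are separated. We insert intervals without feedback, as in act-and-wait control (Insperger, 2006). During these intervals the physical dynamics separates the modes. Let $p_j(k)$ be the leading principal minor of order $j$ of $M(k)$.

**Proposition 3.** *Let Assumption 1 hold and let $d\ge2$. Suppose that:*

*(i) the modes can be ordered so that $0<|s_{j+1}|\le\theta|s_j|$ for all $j<d$, with $\theta<1$;*

*(ii) for some $\eta\in(0,1]$, each $p_j$ has a root $r_j$ that is a simple root of $p_1\cdots p_d$ and is at distance at least $2\eta\bar k$ from all other roots of this product.*

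*Then, for every integer*

$$\nu>\frac{d^2\log(6\gamma_c/\eta)}{\log(1/\theta)}, \tag{10}$$

*there are gains with $|k_j-r_j|\le\eta\bar k$ for which*

$$P=\Lambda^\nu M(k_d)\cdots\Lambda^\nu M(k_1)$$

*is nilpotent. This schedule has period $d(\nu+1)$, uses communication at only $d$ instants per period, and achieves consensus within $d$ periods.*

*Proof.* Let $(k_1,\dots,k_d)$ range over the box $|k_j-r_j|\le\eta\bar k$. Let $e_j$ be the sum of the principal minors of order $j$ of $P$. It suffices to find a common zero of $e_1,\dots,e_d$.

By the Cauchy–Binet formula,

$$e_j=\sum_{I_1,\dots,I_d}\ \prod_{t=1}^d\Big(\prod_{i\in I_t}s_i\Big)^{\nu}\det M(k_t)_{I_t,I_{t-1}},$$

where the $I_t$ run over the $j$-element subsets of $\{1,\dots,d\}$ and $I_0=I_d$. There are at most $2^{d^2}$ terms. On the box, $\|M(k_t)\|\le3\bar k\lambda_{\max}$. Separating the term in which every $I_t$ equals $\{1,\dots,j\}$ and using (i), we obtain

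$$\frac{e_j}{(s_1\cdots s_j)^{\nu d}}=\prod_{t=1}^dp_j(k_t)+\varepsilon_j,\qquad |\varepsilon_j|\le2^{d^2}\theta^\nu(3\bar k\lambda_{\max})^{jd}.$$

Consider the two faces $k_j=r_j\pm\eta\bar k$. By (ii), on these faces every $k_t$ is at distance at least $\eta\bar k$ from all roots of $p_j$. The leading coefficient of $p_j$ is at least $\lambda_{\min}^j$. Therefore

$$\Big|\prod_{t=1}^dp_j(k_t)\Big|\ge(\eta\bar k\lambda_{\min})^{jd}>|\varepsilon_j|,$$

where the strict inequality follows from (10).

For $t\ne j$, the factor $p_j(k_t)$ has constant sign on the box. The factor $p_j(k_j)$ has opposite signs on the two faces. The same is thus true of $e_j$, and (F3) gives a common zero. ◁

**Remark 6.** Suppose that $\mathcal G_p$ is a path with uniform weight $w$, where $a\ge4w>0$ are fixed. Then $s_j=a-4w\sin^2(\pi j/2N)$, and (i) holds with $1-\theta$ of order at least $N^{-2}$. Whenever (ii) holds, a period of order $N^5\log(6\gamma_c/\eta)$ suffices.

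## 4. Numerical Results

Both examples use first-order subsystems and are computed in exact arithmetic.

**A network that no constant gain can synchronize.** We take the topologies in Figure 1 of Turan et al. (2020a). The physical graph is the cycle $1$–$2$–$4$–$3$–$1$, here with weights $9/4$. The communication graph is the star centered at node 2, with unit weights. Let $a=7$. In the basis

$$\tfrac1{\sqrt2}(1,0,0,-1),\qquad\tfrac1{\sqrt2}(0,1,-1,0),\qquad\tfrac12(-1,1,1,-1),$$

we have

$$\Lambda=\begin{bmatrix}5/2&0&0\\0&5/2&0\\0&0&-2\end{bmatrix},\qquad L=\begin{bmatrix}1&0&0\\0&3&\sqrt2\\0&\sqrt2&2\end{bmatrix}.$$

These matrices do not commute. For $k\ge0$, the matrix $\Lambda+kL$ has an eigenvalue at least $5/2$. For $k\le0$, it has one at most $-2$. This uses only $L\ge0$, so no constant gain achieves consensus on any undirected communication graph.

We apply the recursion of Proposition 2 to the lower $2\times2$ block. Its determinant is $(k+1)(4k-5)$. At $k=-1$ the block equals $-\frac12yy^\top$, with $y=(1,2\sqrt2)^\top$. Its quadratic form at $y$ is $27k-27/2$, which vanishes at $k=1/2$. The gains $-1,\,1/2,\,-1$ thus cancel this block, and the gain $-5/2$ cancels the remaining mode. Every initial state reaches consensus in four steps. One trajectory is the following.

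| $t$ | $x(t)$ | $k(t)$ |
|---|---|---|
| 0 | $(4,\ 0,\ -4,\ 0)$ | $-1$ |
| 1 | $(-3,\ 9,\ 3,\ -9)$ | $1/2$ |
| 2 | $(13.5,\ 13.5,\ -22.5,\ -4.5)$ | $-1$ |
| 3 | $(13.5,\ 0,\ 0,\ -13.5)$ | $-5/2$ |
| 4 | $(0,\ 0,\ 0,\ 0)$ | |

**Directed communication.** Symmetry of the communication weights cannot be dropped from Theorem 2. Take three integrators ($a=1$) on a physical path with weights 4. Let them communicate along a directed path:

$$u_1=0,\qquad u_2=k(x_2-x_1),\qquad u_3=k(x_3-x_2).$$

In the coordinates $(x_2-x_1,\ x_3-x_2)$, the closed-loop matrix is

$$\begin{bmatrix}k-7&4\\4-k&k-7\end{bmatrix},$$

with determinant $(k-5)^2+8$. Every product of length $t$ has determinant at least $8^t$, so no gain sequence achieves consensus. Yet all physical modes are controllable, and the communication graph is a directed spanning tree with real Laplacian spectrum. Without the physical coupling, the constant gain $k=-1$ would give consensus in two steps.

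## 5. Conclusion and Future Perspectives

For LIMASs on undirected graphs with connected communication, a periodic common gain achieves consensus exactly when the physical modes are stabilizable. It also attains the best asymptotic rate available to any controller. The limits that coupling strength and the eigenratio impose on constant gains are therefore consequences of time invariance. Reciprocity of the interconnection takes over the role of commutativity in the analysis.

The main open question is whether a period polynomial in $nN$ always suffices. It would also be useful to quantify how period length trades against transient size and tolerance to uncertain weights. Finally, the present argument does not cover several physical layers that fail to commute with each other, since the closed loop need not then be reciprocal.
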